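# Knowing When Is Almost Free: Tight Bounds on the Value of Beacons in Decision-Aware Model Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

A device that caches a learned model must decide when to replace it without seeing the replacement. We determine how much this lack of information costs, measured by true decision regret plus refresh cost, when utilities are linear in the model. Under steady Gaussian drift, a device that receives no signal and only assigns an expiry time to its cache is within a universal constant factor of a clairvoyant who knows the entire future, up to a small horizon term. When updates have arbitrary sizes and isotropic directions, the server can broadcast one number per round, the norm of its update. The optimal worst-case ratio between this scheme and full observation of the model is $\Theta(\Lambda^2/\log\Lambda)$, where $\Lambda$ is the logarithm of the horizon times the regret-to-cost scale. Both results hold in arbitrarily high dimension, need no smoothness, and require the server to know nothing about any device.

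## 1 Introduction

An edge server revises a model continually, while its devices act on cached copies. Each download is expensive, and its benefit depends on the device. One revision may reverse the decisions of one device and leave those of another untouched. The server holds the new model and the device holds the decision problem, so neither can evaluate the benefit alone.

Wan, Hosseinalipour, Chakareski, and Shi [1] formulate this problem through the *Age of Intelligence* (AoInt). They propose two beacons: a client-specific divergence evaluated on probes, and the common scalar $\|\theta_t-\theta_{t-1}\|$. Their guarantees bound the cost by the total variation of the model. In their simulations, the two beacons perform almost identically. This leaves the central design question open. How much must a device be told in order to refresh nearly as well as if it saw everything?

Earlier comparisons of information structures mainly concern tracking error. For a scalar Brownian motion with quadratic loss, threshold sampling improves on periodic sampling by a factor of three [2]. Later work treats channel delay [3] and many agents [4]. Self-triggered control [5] and the economics of inattention [6] study rules that schedule the next observation from the last one. On adversarial paths, Usami [7] shows that even full observation cannot give a constant ratio against the offline schedule. Decision regret differs from tracking error because it depends on where the model is. It can vanish on large regions and rise arbitrarily steeply across any number of decision boundaries. We know of no earlier comparison that is uniform over such problems.

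We obtain three results.

1. Under steady drift, an expiry time computed from the cached model is within a universal factor of the clairvoyant optimum, up to a horizon term (Theorem 3.1). The proof also gives a formula for that optimum.
2. For arbitrary update sizes, the price of the scalar beacon of [1] is $\Theta(\Lambda^2/\log\Lambda)$ (Theorems 3.2 and 3.3).
3. The beacon must be combined with the cached model. Timers and thresholds on parameter distance lose a polynomial factor, even with two actions (Proposition 4.1).

The main tool is a rotation inequality for convex functions (Proposition 2.1). Rotating a Gaussian pair in small steps is an idea of Maurey and Pisier [8], also used by Kindler and O'Donnell [9]. Those arguments use a triangle inequality, which decision regret lacks, and we replace it with a cyclic cancellation. We also use Fernique's argument [10] and the rent-or-buy principle [11].

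## 2 Problem Formulation and Predicted Age of Intelligence

As in [1], costs add across devices, so we fix one device. The server model is $\theta_t\in\mathbb R^p$, and $\theta_0$ is preinstalled. Each refresh costs $c>0$.

**Assumption 2.1.** The device has a set $\mathcal A$ of decision rules. Under model $\theta$, rule $a$ has expected utility $h(a,\theta)=b_a+\langle w_a,\theta\rangle$, and the set of pairs $(b_a,w_a)$ is compact.

For example, a rule may map contexts to actions whose values are linear in $\theta$. The features and the context distribution are then arbitrary. Section 4 extends the first theorem to softmax classifiers.

**Definition 2.1 (Regret and Predicted AoInt).** Let $V(\theta)=\max_a h(a,\theta)$, let $a(\theta)$ be a measurable maximizer, and let $r(\theta;a)=V(\theta)-h(a,\theta)$. A device that caches $x$ suffers regret
$$f_x(z)=r(x+z;a(x))$$
when the server holds $x+z$. With $Z\sim N(0,I/p)$, its *predicted AoInt* at variance $v$ is
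$$g(x,v)=\mathbb E f_x(\sqrt v Z)=\mathbb E V(x+\sqrt vZ)-V(x).$$
The *joint cost* is total regret plus $c$ times the number of refreshes.

The formal AoInt of [1] compares the optimal values under two models. We charge the utility actually lost by acting on the older one.

We assume that $V$ is not affine, since otherwise no refresh is needed. The function $f_x$ is convex and nonnegative, and $f_x(0)=0$. Hence $f_x(\lambda z)\ge\lambda f_x(z)$ for $\lambda\ge1$. With $W=\mathbb E\max_a\langle w_a,Z\rangle$,
$$g(x,v)/\sqrt v\ \text{ is nondecreasing in } v \text{ and at most } W. \tag{1}$$

We use two measures of curvature:
$$\Delta_x(z)=f_x(z)+f_x(-z),\qquad J(y,y')=\min_a\,[r(y;a)+r(y';a)].$$
The first is even and convex, and every rule $a$ satisfies
$$r(x+z;a)+r(x-z;a)\ge\Delta_x(z). \tag{2}$$
The second is the regret that even a clairvoyant pays for using one rule at two models.

**Lemma 2.1 (Fernique [10]).** For $\lambda,\eta>0$ and real $k\ge1$,
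$$\Pr(\Delta_x(\lambda Z)\ge\eta)\le\big(2\Pr(\Delta_x(5\sqrt k\lambda Z)\ge\eta)\big)^k.$$

*Proof.* The set $\mathcal K=\{z:\Delta_x(5\sqrt k\lambda z)<\eta\}$ is symmetric and convex. Put $t_0=1$, $t_{j+1}=1+\sqrt2t_j$, and $q_j=\Pr(Z\notin t_j\mathcal K)$. We may assume $q_0\le1/2$.

Let $Z'$ be an independent copy of $Z$. If $Z\notin t_{j+1}\mathcal K$ and $Z'\in\mathcal K$, then both independent vectors $(Z\pm Z')/\sqrt2$ lie outside $t_j\mathcal K$. Thus $q_{j+1}\le2q_j^2$, and $q_j\le(2q_0)^{2^j}$. Choose $2^j\in[k,2k)$. Then $t_j\le(2+\sqrt2)2^{j/2}\le5\sqrt k$. ∎

**Proposition 2.1 (Rotation Inequality).** Let $M:\mathbb R^2\to\mathbb R^p$ be a random linear map such that $MO$ has the law of $M$ for every rotation $O$. Let $y,y'\in\mathbb R^2$ satisfy $\|y\|\le\|y'\|$ and $\Gamma:=|\det(y,y')|/\|y'\|^2>0$. Then, for $\eta>0$,
$$\Pr\big(J(x+My,x+My')\ge\eta\big)\ge\frac{\Gamma}{52}\Pr\Big(f_x(My'/2)\ge\frac{8000\,\eta}{\Gamma^3}\Big).$$

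Thus, if the cached rule may become bad, then with a controlled probability *no* rule is good at both of two future models.

*Proof.* Let $m=\lceil16\pi/\Gamma\rceil\le52/\Gamma$ and $\varphi=2\pi/m$. Consider the quarter of the segment $[y,y']$ next to $y'$. Its points have norms in $[\|y'\|/2,\|y'\|]$, and it subtends an angle whose sine is at least $\Gamma/4\ge2\varphi$.

It therefore contains three points $\rho_-e_{-1}$, $\rho_0e_0$, $\rho_+e_1$, where $e_k$ is a unit vector $e_0$ rotated by $k\varphi$. Write the middle point as a convex combination of the others, with weights $\omega_\pm$. Projecting on $e_0$ gives
$$\omega_-\rho_-+\omega_+\rho_+=\rho_0/\cos\varphi.$$

Let $F=f_x\circ M$, and let $J_k$ be the value of $J$ after $y,y'$ are rotated by $k\varphi$. Then
$$J_k\ge\omega_-F(\rho_-e_{k-1})+\omega_+F(\rho_+e_{k+1})-F(\rho_0e_k).$$
Indeed, the right side is unchanged if $a(x)$ is replaced by any rule $a$. The regret of $a$ is nonnegative and convex, so on the segment it is at most the sum of its endpoint values.

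Sum over $k$ modulo $m$, shift the indices, and use convexity along each ray:
$$\sum_kJ_k\ge\sum_k\big[F(\rho_0e_k/\cos\varphi)-F(\rho_0e_k)\big]\ge\frac{\varphi^2}2F(\rho_0e_0).$$
Hence $\max_kJ_k\ge2\pi^2m^{-3}F(\rho_0e_0)\ge\Gamma^3F(\rho_0e_0)/8000$. The $J_k$ are identically distributed, and $F(\rho_0e_0)$ stochastically dominates $f_x(My'/2)$. A union bound completes the proof. ∎

## 3 Algorithm Design

Both policies refresh when predicted regret reaches the refresh cost. The function $g$ involves only the device's own decision problem and Gaussian perturbations of its cache. Define the *expiry time* $\tau(x)$ by
$$\tau(x)\,g(x,\tau(x))=c.$$
It is continuous in $x$, and (1) gives $\tau(x)\ge\tau_{\min}:=(c/W)^{2/3}$.

> **Algorithm 1: Synchronization by predicted AoInt**
>
> *Expiry-Sync (no beacon).* After installing $x$, wait for time $\tau(x)$ and refresh.
>
> *Norm-Sync (scalar beacon).* After installing $x$, set $v=G=0$. In each later round:
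> 1. Receive $d_t=\|\theta_t-\theta_{t-1}\|$.
> 2. Set $v\leftarrow v+d_t^2$, and then $G\leftarrow G+g(x,3v)$.
> 3. If $G\ge c$, refresh before acting.

Neither policy needs the horizon, a variation budget, or a calibrated threshold.

### 3.1 Expiry-Based Synchronization under Steady Drift

Let time be continuous, and let $\theta_t-\theta_0$ be a Brownian motion with covariance $tI/p$. Any other known covariance can be absorbed into the vectors $w_a$.

Costs accrue until an independent horizon $H$ with finite mean. Write $\bar F(t)=\Pr(H>t)$. Put $\lambda_H=5$ if $H$ is exponential, which represents discounting. Otherwise, put $\lambda_H=3+3\ln^+(\mathbb EH/\tau_{\min})$.

The *clairvoyant* knows $H$ and the whole path. It chooses its first rule for free and may switch to any rule at cost $c$. Denote its expected minimum cost by $\mathrm{OPT}$.

Call a window $[t,t+s]$ *costly* if $J(\theta_t,\theta_{t+s})\ge c/s$, and let $\beta(t,s)$ be the probability of this event.

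**Lemma 3.1 (Expiry Forces Costly Windows).** There is a universal $K\ge4$ such that, if $\theta_0=x$ and $t\ge K\tau(x)$, then
$$\int_0^t\beta(t,s)\,(s/t)^{1/4}\,\frac{ds}{s^2}\ge\frac{120}t.$$

*Proof.* Apply Proposition 2.1 with $M=[Z,Z']$, $y=(\sqrt t,0)$, and $y'=(\sqrt t,\sqrt s)$. For $v=s/t\le1$, we have $\Gamma\ge\sqrt v/2$. Setting $Y=tf_x(\sqrt tZ/2)/(64000c)$ gives
$$\beta(t,s)\ge\frac{\sqrt v}{104}\Pr(Y\ge v^{-5/2}).$$
The integral is therefore at least $(\mathbb EY^{1/10}-1)/(26t)$.

Let $\mu=\mathbb Ef_x(\sqrt tZ/2)^{1/10}$. Markov's inequality and Lemma 2.1 with $k=16$ give
$$\Pr(\Delta_x(\sqrt tZ/40)\ge\eta)\le\min\{1,(4\mu)^{16}\eta^{-8/5}\}.$$
Integrating over $\eta$ yields $g(x,t/1600)\le2(4\mu)^{10}$. For $t\ge1600\tau(x)$, (1) also gives
$$t\,g(x,t/1600)/c\ge(t/\tau(x))^{3/2}/40.$$
So $\mathbb EY^{1/10}$ is at least a universal multiple of $(t/\tau(x))^{3/20}$, and a sufficiently large $K$ works. ∎

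**Theorem 3.1 (An Expiry Time Matches a Clairvoyant).** There is a universal constant $C$ such that, in every dimension and for every decision problem satisfying Assumption 2.1,
$$\mathbb E[\text{cost of Expiry-Sync}]\le C\,(\mathrm{OPT}+c\lambda_H).$$
Moreover, $\mathrm{OPT}+c\lambda_H$ is within a factor $C$ of $c(\mathcal I+\lambda_H)$, where
$$\mathcal I=\mathbb E\int_0^H\frac{dt}{\tau(\theta_t)}.$$

Under discounting, the additive term is a constant number of downloads. Once the initial download is counted, no beacon, probe set, or forecast can improve the joint cost by more than a constant factor.

The difficulty is that one clairvoyant switch can lie in costly windows of many lengths. The proof uses Lemma 3.1 to show that these overlaps account for only a fraction of all costly windows.

*Proof.* Measure windows by $dt\,ds/s^2$. The expected measure of costly windows before $H$ is
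$$\mathcal B=\iint\bar F(t+s)\beta(t,s)\,\frac{dt\,ds}{s^2}.$$
Since $J(x,y)\le r(y;a(x))$, Markov's inequality and (1) give
$$\Pr([t,t+s]\text{ is costly}\mid\theta_t)\le\min\{1,(s/\tau(\theta_t))^{3/2}\}. \tag{3}$$
In particular, $\mathcal B\le3\mathcal I<\infty$.

Let $E(t,S)$ be the event that $K\tau(\theta_u)\le S$ for some $u\in[(t-S)^+,t]$. Define
$$\mathcal N=\iint\bar F(t)\Pr(E(t,S))\,\frac{dt\,dS}{S^2},$$
which is at most $\mathbb EH/\tau_{\min}$. Taking $u=t$ shows that $\mathcal I\le K\mathcal N$.

*Step 1: the policy costs at most $2cK\mathcal N$.* Consider consecutive installations at $t_k$ and $t_{k+1}=t_k+\tau_k$. Given the history at $t_k$, the expected regret between them and the expected charge at $t_{k+1}$ are each at most
$$\frac c{\tau_k}\int_{t_k}^{t_{k+1}}\bar F(t)\,dt.$$
For these $t$, the event $E(t,S)$ holds whenever $S\ge K\tau_k$. Hence $\int\mathbf 1_{E(t,S)}\,dS/S^2\ge1/(K\tau_k)$. Sum over $k$.

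*Step 2: $\mathcal N\le\mathcal B/6+\lambda_H$.* On $E(t,S)$, stop at the first witnessing time $u$. The time from $u$ to $t+S$ lies in $[S,2S]$. Lemma 3.1 and the strong Markov property give
$$\Pr(E(t,S))\le\frac S{60}\int_0^{2S}\beta(t+S,s)(s/S)^{1/4}\,\frac{ds}{s^2}.$$
Multiply by $\bar F(t+3S)\le\bar F(t+S+s)$ and integrate. Because $\int_{s/2}^\infty(s/S)^{1/4}\,dS/S<5$,
$$\iint\bar F(t+3S)\Pr(E(t,S))\,\frac{dt\,dS}{S^2}\le\frac{\mathcal B}{12}.$$
It remains to bound
$$\int_{\tau_{\min}}^\infty\int_0^\infty\big(\bar F(t)-2\bar F(t+3S)\big)^+\,dt\,\frac{dS}{S^2}.$$
The inner integral is at most $\min\{3S,\mathbb EH\}$. For exponential $H$, it also vanishes when $S\le(\ln2)\mathbb EH/3$. In both cases, the double integral is at most $\lambda_H$.

*Step 3: $\mathcal B\le3\mathcal N+\ln(2K^3)\,\mathrm{OPT}/c$.* Windows $[t,t+s]$ for which $E(t+s,2s)$ holds contribute at most $2\mathcal N$. By (3), costly windows with $\tau(\theta_t)\ge4K^2s$ contribute at most $\mathcal I/K\le\mathcal N$. Call the remaining costly windows *regular*.

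Suppose regular windows $[t,t+s]$ and $[t',t'+s']$ intersect, with $s\le s'$. Then $t\in[t'-s',t'+s']$, so
$$2s'<K\tau(\theta_t)<4K^3s.$$
The lengths of the regular windows containing any given time thus differ by a factor at most $2K^3$. Their measure is at most $\ln(2K^3)$.

Now fix the path, the horizon, and a clairvoyant schedule with regret $r_u$ at time $u$. Charge each regular window containing a switch to that switch. Any other regular window has an endpoint $u$ with $r_u\ge c/(2s)$. These windows have measure at most
$$2\int_0^H\int_{c/(2r_u)}^\infty\frac{ds}{s^2}\,du=\frac4c\int_0^Hr_u\,du.$$
Since $\ln(2K^3)\ge4$, Step 3 follows.

Steps 2 and 3 give $\mathcal N\le\ln(2K^3)\,\mathrm{OPT}/(3c)+2\lambda_H$, and Step 1 proves the first claim. For the second, use $\mathcal I\le K\mathcal N$ and
$$\mathrm{OPT}\le2cK\mathcal N\le2cK(\mathcal I/2+\lambda_H).\qquad∎$$

### 3.2 Norm-Based Synchronization under Arbitrary Update Sizes

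We now return to rounds $1,\dots,T$ and allow pauses, changing step sizes, and abrupt revisions. Let
$$\theta_t=\theta_{t-1}+d_tU_t,$$
where the $d_t\ge0$ are arbitrary and the $U_t$ are independent and uniform on the unit sphere. Random sizes independent of the directions are handled by conditioning. This covers Gaussian drift combined with fixed-norm jumps in uniformly random directions.

Put $u_t=\sum_{j\le t}d_j^2$ and
$$\Lambda=8+\ln\big(T(1+W\sqrt{u_T}/c)\big).$$
Let $\mathrm{OPT}_{\rm full}$ be the optimal expected cost of a causal policy that sees $\theta_t$ before deciding in round $t$. This policy also knows all sizes in advance and may install any rule at cost $c$. It is at least as strong as any probe-based trigger.

**Theorem 3.2 (The Scalar Beacon Suffices).** If $p\ge\ln\Lambda$, then
$$\mathbb E[\text{cost of Norm-Sync}]\le C\,\frac{\Lambda^2}{\ln\Lambda}\,(\mathrm{OPT}_{\rm full}+c),$$
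where $C$ is universal.

The same broadcast serves every device. The dimension requirement is only doubly logarithmic in the horizon and the cost scale.

The loss comes from refreshes caused by rare, severe events. We charge such a refresh either to a later period when the event has become likely, or to pairs of rounds supplied by Proposition 2.1.

*Proof.* We may assume that $\Lambda$ exceeds a large universal constant, since otherwise $T$ is bounded and Step 1 suffices. Set $\ell=\Lambda/\ln\Lambda$ and $A=10^6$, and fix a full-information comparator.

A *phase* starts with an installation at round $t_0$. It is *complete* if it ends with a refresh at a round $t_1\le T$. Write $x=\theta_{t_0}$ and $v_j=u_j-u_{t_0}$. Probabilities concerning a phase are conditional on the history at $t_0$. That history and the sizes determine $t_1$ and all classifications below.

*Step 1: reduction to counting phases.* We have $\mathbb E\|Z\|\ge1/\sqrt3$. Applying Jensen's inequality to the radii of independent Gaussian steps gives $\mathbb Ef_x(\theta_j-x)\le g(x,3v_j)$. Every phase therefore has expected regret less than $c$. The expected cost is at most $c+2c\,\mathbb E[\#\text{complete phases}]$.

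We also record that $X=\theta_j-x$ is rotation invariant, with $\mathbb E\|X\|^2=v_j$ and $\mathbb E\|X\|^4\le3v_j^2$. The Paley–Zygmund and Markov inequalities give
$$\Pr(v_j/2\le\|X\|^2\le24v_j)\ge1/24. \tag{4}$$

*Step 2: mild and steep phases.* Let $Q(v,\alpha)$ be the upper $\alpha$-quantile of $\Delta_x(\sqrt{3v}Z)$. The ratio $Q(v,\alpha)/\sqrt v$ is nondecreasing in $v$. A complete phase satisfies
$$\sum_{t_0<j\le t_1}\int_0^1Q(v_j,\alpha)\,d\alpha\ge2c. \tag{5}$$

The function $\Delta_x(z)$ is bounded by the seminorm $\max_a\langle w_a,z\rangle-\min_a\langle w_a,z\rangle$, whose mean at $Z$ is $2W$. By Fernique's bound, its $L^2$ norm is $O(W)$. By Cauchy–Schwarz, the range $\alpha\le e^{-5\Lambda}$ contributes at most $c/2$ to (5).

Call the phase *mild* if the range $\alpha\ge e^{-2\ell}$ contributes at least $c$. In this case, put $s=v_{t_1}$ and $P=\sum_{t_0<j\le t_1}\sqrt{v_j}$. Then $\int_{e^{-2\ell}}^1Q(s,\alpha)\,d\alpha\ge c\sqrt s/P$. Hence some $\alpha\ge e^{-2\ell}$ has
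$$Q(s,\alpha)\ge\frac{c\sqrt s}{2P\sqrt\alpha}. \tag{6}$$

Otherwise, call the phase *steep*. Then $\sum_jQ(v_j,e^{-5\Lambda})\ge ce^{2\ell}/2$. Choose $j_*\in(t_0,t_1]$ to maximize $(t_1-j+1)Q(v_j,e^{-5\Lambda})$, and put
$$s=v_{j_*},\qquad n_*=t_1-j_*+1,\qquad P=n_*\sqrt s.$$
The harmonic sum up to $T$ is at most $\Lambda$, so
$$Q(s,e^{-5\Lambda})\ge ce^\ell/n_*. \tag{7}$$
By maximality, at most $n_*/2$ rounds of the phase have $v_j>4s$. Thus at least $n_*/2$ have $v_j\in[s,4s]$.

In both cases, set $\rho=A\ell s$ and $R=A\Lambda s$. Call a round $j>t_0$ *far* if $v_j\ge2\rho$ for a mild phase, or if $v_j\ge R$ for a steep phase. We claim that every far round satisfies
$$\Pr\Big(\Delta_x(\theta_j-x)\ge\frac{c\sqrt{v_j}}{128P}\Big)\ge\frac1{192}. \tag{8}$$

To prove this, suppose $\alpha\ge8^{-k}$ with $k\ge1$. Lemma 2.1 with exponent $3k$ gives $\Pr(\Delta_x(15\sqrt{ks}Z)\ge Q(s,\alpha))\ge1/4$. Since $\Pr(\|Z\|>3)\le1/9$, a uniform direction $U$ satisfies
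$$\Pr(\Delta_x(45\sqrt{ks}U)\ge Q(s,\alpha))\ge1/8.$$
If $v_j\ge4050ks$, then (4) and convexity give
$$\Delta_x(\theta_j-x)\ge Q(s,\alpha)\sqrt{v_j/(ks)}/64$$
with probability at least $1/192$. For a mild phase, use (6) with $k=1+\log_8(1/\alpha)\le\min\{2\ell,1/\alpha\}$. For a steep phase, use (7) with $k=3\Lambda$. This proves (8).

A phase has *type II* if it is steep and $\sum_{j:\,2\rho<v_j<R}\sqrt{v_j}>P$. All other complete phases have *type I*.

*Step 3: counting type I phases.* Let $D$ be the first round at which the sum of $\sqrt{v_j}$ over far rounds reaches $P$. Put $D=T+1$ if there is none. Assign to the phase the window $(t_0,D]$.

If $D\le T$, the comparator pays $\Omega(c)$ in expectation in this window. This is immediate if it refreshes there with probability at least $1/384$. Otherwise, apply (2), symmetry, and (8) to the rule it holds at $t_0$. Each far round of the window then has regret at least $c\sqrt{v_j}/(256P)$ with probability at least $1/384-\pi_0$, where $\pi_0$ is the refresh probability. The expected cost is thus at least $c\pi_0+(1/384-\pi_0)c/256=\Omega(c)$.

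We next bound the overlap of these windows. Fix $i\le T+1$ and define the nonincreasing function
$$\Psi(t)=\sum_{t<j<i}\sqrt{u_j-u_t}.$$
All but at most one of the phases whose windows contain $i$ have $t_1<i$.

For such a phase, the terms of $\Psi(t_0)$ with $j\le t_1$ or $v_j\le2\rho$ sum to at least $P$. The other terms sum to at most $2P$. Passing from $t_0$ to $t_1$ removes each term of the first kind or multiplies it by at most $1-s/(4\rho)$. Therefore
$$\Psi(t_1)\le\Big(1-\frac1{12A\ell}\Big)\Psi(t_0).$$
The trigger and (1) also give $c/(2WT)\le\Psi(t_0)\le T\sqrt{u_T}$. Hence $O(\ell\Lambda)$ windows contain $i$. The case $i=T+1$ counts the windows with $D=T+1$. We conclude that
$$\mathbb E[\#\text{type I}]=O(\ell\Lambda)\,(\mathrm{OPT}_{\rm full}/c+1).$$

*Step 4: links for type II phases.* Apply Lemma 2.1 to (7), with exponent $40\ell$. Gaussian concentration gives $\Pr(\|Z\|>3)\le e^{-2p}\le\Lambda^{-2}$. By symmetry,
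$$\Pr\Big(f_x(165\sqrt{\ell s}\,U)\ge\frac{ce^\ell}{2n_*}\Big)\ge\frac{\Lambda^{-1/8}}8. \tag{9}$$

Let $b=\lceil e^{\ell/2}\rceil$. Let $n\in\{1,b,b^2,\dots\}$ be the largest value not exceeding $\max\{1,n_*/\sqrt{A\Lambda}\}$. Over all phases, $n$ takes $O(\ln\Lambda)$ values. At least $n$ rounds have $v_j\in[s,\rho]$, by Step 2. At least $n$ have $v_j\in(2\rho,R)$, by the definition of type II.

In each residue class modulo $n$, list the rounds from the last with $v_j\le\rho$ to the first with $v_j>2\rho$. Consecutive listed rounds form a *step*, whose length is the increase in $v_j$. Put $\delta_0=R/\Lambda^2$, and form *links* as follows.

- Each step of length at least $\delta_0$ is a *long link*.
- Each maximal run of shorter steps is cut greedily into *short links* with lengths in $[\delta_0,2\delta_0)$. A remainder shorter than $\delta_0$ is discarded.

The discarded length is at most $\delta_0$ plus the total length of the long links. So the links of each residue class have total length at least $\rho/3$.

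Consider a link $(j,j')$ of length $\delta$. It satisfies $v_j\ge s$ and $\rho<v_{j'}\le R$. The vectors $X=\theta_j-x$ and $Y=\theta_{j'}-\theta_j$ are independent and rotation invariant. With probability $\Omega(1)$, both obey their respective norm bounds in (4), and the cosine of their angle lies in $[0,0.9]$.

Given their Gram matrix, $(X,X+Y)$ is the image of a planar pair $(y,y')$ under a uniformly random isometry. On the event just described,
$$\|y'\|\ge\max\{\|y\|,\sqrt{\rho/2}\},\qquad\Gamma=\Omega(\sqrt{s\delta}/R)=\Omega\big(\Lambda^{-1/2}\sqrt{\delta/R}\big).$$
In particular, $\|y'\|/2\ge165\sqrt{\ell s}$ and $\Gamma=\Omega(\Lambda^{-3/2})$. For large $\Lambda$,
$$\frac{8000c}{n\Gamma^3}=O(\Lambda^5b)\,\frac c{n_*}\le\frac{ce^\ell}{2n_*}.$$
Proposition 2.1 and (9) now give
$$\Pr\big(J(\theta_j,\theta_{j'})\ge c/n\big)=\Omega\big(\Lambda^{-5/8}\sqrt{\delta/R}\big).$$

Give the link the score $n^{-1}\sqrt{\delta/R}$ if this event occurs, and zero otherwise. Summing over the $n$ residue classes, each type II phase has expected score
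$$\Omega(\Lambda^{-5/8}\rho/R)=\Omega(\Lambda^{-5/8}/\ln\Lambda). \tag{10}$$

*Step 5: charging the scores.* Let $z_i$ and $r_i$ be the comparator's refresh indicator and regret in round $i$. For every link,
$$\mathbf 1\{J(\theta_j,\theta_{j'})\ge c/n\}\le\sum_{j<i\le j'}z_i+\frac nc(r_j+r_{j'}).$$

Group the phases by the dyadic interval containing $s$. There are $O(\Lambda)$ groups, because (1), (7), and Markov's inequality give $\sqrt s\ge e^{-6\Lambda}\sqrt{u_T}/4$. Each phase advances $u$ by at least its own $s$. Hence, for a fixed round $i$, only $O(\Lambda)$ phases per group satisfy $t_0<i$ and $v_i\le R$.

The short links of one phase contribute $O(1/\Lambda)$ to the coefficient of $z_i$, and to that of $r_i/c$. Over all phases, they contribute $O(\Lambda)$.

For a fixed long link $(j,j+n)$, the weights $\sqrt{\delta/R}\le1$ decrease geometrically across groups. Their sum over all phases using that link is $O(\Lambda)$. For each $n$, the variable $z_i$ occurs in at most $n$ distinct long links, and $r_i$ occurs in at most two.

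The total score is therefore at most $O(\Lambda\ln\Lambda)\sum_i(z_i+r_i/c)$ on every path. Comparing with (10),
$$\mathbb E[\#\text{type II}]=O(\Lambda^{13/8}\ln^2\Lambda)\,\mathrm{OPT}_{\rm full}/c.$$
This is of smaller order than the bound in Step 3. ∎

**Theorem 3.3 (Matching Lower Bound).** There are instances with arbitrarily large $\Lambda$ and $p\ge\ln\Lambda$ in which $\mathrm{OPT}_{\rm full}\le c$, while every scalar-beacon policy has expected cost $\Omega(c\Lambda^2/\ln\Lambda)$. This holds even for randomized policies that know all sizes and are shown $\theta_{t-1}$ for free in round $t$.

In the construction, the best rule almost never changes. At every round, however, some alternative is close enough to optimal that an unobserved update is too risky to ignore.

*Proof.* Fix a large integer $q$. For $i=1,\dots,q$, put
$$\varepsilon_i=2^{-q-i},\qquad\gamma_i=\sqrt{(\ln q)/\varepsilon_i},\qquad D_i=\lceil q^{-3}/\bar\Phi(\gamma_i)\rceil,$$
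where $\bar\Phi$ is the standard normal tail. Block $i$ has $D_i$ coordinates $\theta^{i,k}$. Let $\theta_0=0$ and
$$V(\theta)=L\max\Big\{0,\max_{i,k}(\theta^{i,k}-\gamma_i)\Big\}.$$

First let the coordinates be independent Gaussian walks. Round 1 brings their variance to $1-2\varepsilon_1$. Stage $i$ then raises it from $1-2\varepsilon_i$ to $1-\varepsilon_i$ in $m=\lceil q/\ln q\rceil$ equal steps. Thus $T=1+qm$.

In each round, $\Pr(V(\theta_t)>0)\le2q^{-2}$. Refreshing whenever the best rule changes has no regret and costs at most $4cT/q^2=o(c)$ in expectation.

Consider the model just before a round of stage $i$. Each coordinate of block $i$ exceeds $\gamma_i-6(\ln q)/\gamma_i$ with probability at least $\bar\Phi(z)$, where
$$z^2=\frac{(\gamma_i-6(\ln q)/\gamma_i)^2}{1-2\varepsilon_i}\le\gamma_i^2-9\ln q.$$
Since $e^{z^2/2}\bar\Phi(z)$ decreases, $D_i\bar\Phi(z)\ge q^{3/2}$. With probability $1-o(1)$, some coordinate exceeds this level and $V=0$.

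On that event, every rule chosen before the next update has expected regret at least
$$L\,\mathbb E\Big(\sigma\xi-\frac{6\ln q}{\gamma_i}\Big)^+,\qquad\sigma^2=\varepsilon_i/m,\quad\xi\sim N(0,1).$$
The threshold is at most $\sqrt{72q}$ standard deviations, and $\sigma\ge e^{-O(q)}$. So $L=ce^{O(q)}$ makes this regret at least $2c$ in all stages. Whether or not it refreshes, the policy pays at least $c$ in conditional expectation. Its expected total cost is $\Omega(cq^2/\ln q)$.

Finally, add irrelevant coordinates and replace each Gaussian step of standard deviation $\sigma_t$ by a spherical step of size $d_t=\sigma_t\sqrt p$. As $p\to\infty$, the relevant coordinates converge in law to the Gaussian walk, with bounded second moments. The finitely many probabilities and one-step expectations above therefore converge. Moreover, $W\sqrt{u_T}=O(L\gamma_q)$ uniformly in $p$, so $\Lambda=O(q)$. ∎

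## 4 Analytical Comparisons

We first compare Expiry-Sync with triggers that depend only on model increments. These include timers and all thresholds on accumulated or endpoint parameter distance.

**Proposition 4.1 (Distance Triggers Lose a Polynomial Factor).** Let $p=1$, $H=1$, and $V(\theta)=\theta^+$, with $\theta_0$ uniform on $[-2,2]$. As $c\to0$, Expiry-Sync has expected cost $O(c^{2/3})$. Every trigger depending only on $B_t=\theta_t-\theta_0$ has expected cost $\Omega(c^{1/2})$.

*Proof.* Here $g(x,s)=\mathbb E(B_s-|x|)^+\le15s^3/|x|^5$. Together with $\tau\ge\tau_{\min}$, this makes $1/\tau$ integrable. Brownian scaling gives $\int dx/\tau(x)=O(c^{-1/3})$. The density of $\theta_t$ is at most $1/4$, so Theorem 3.1 gives the upper bound.

For the lower bound, condition on a path with $\sup|B_t|\le2$, an event of probability above $0.9$. If the last installation was at time $u$, averaging over $\theta_0$ gives regret $(B_t-B_u)^2/8$.

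Divide $[0,1]$ into $n=\lceil c^{-1/2}\rceil$ equal intervals. On interval $i$, write $\min_y\int(B_t-y)^2dt=\zeta_i/n^2$. Unconditionally, the $\zeta_i$ are positive and i.i.d., with a law independent of $n$. On the event above, the cost is at least $n^{-2}\sum_i\min\{1,\zeta_i/8\}$. The law of large numbers completes the proof. ∎

We next consider softmax models, the class simulated in [1]. Take $Y$ labels, finitely many contexts, features of norm at most $R_0$, and weights following standard Brownian motions. Utility is classification accuracy under the server model, and $H$ is fixed.

**Corollary 4.1 (Softmax Classifiers).** Run Expiry-Sync with the mean logit of the chosen label as its linear utility. As $c\to0$, its expected joint cost for accuracy is at most
$$CY\,\mathrm{OPT}_{\rm acc}+O(c\ln(1/c)),$$
where $\mathrm{OPT}_{\rm acc}$ is the clairvoyant optimum for accuracy. The constant $C$ is universal, and the last term depends only on $Y$, $R_0$, and $H$.

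*Proof.* If the chosen label trails the best logit by $G$, its accuracy regret lies between $\min\{1,G\}/(2Y)$ and $G$.

Take a clairvoyant schedule and add switches on a time grid of spacing $s_0$. Initially and at each switch, keep the schedule's label for contexts with $G\le2$, and use the current best label for the others. For a context and a grid cell, let $\omega$ be the largest oscillation of a logit difference.

If $\omega\le1$, the new gap is at most $3\min\{1,G\}$ throughout the cell. Otherwise, it is at most $3\omega$. The linear problem therefore has
$$\mathrm{OPT}\le6Y\,\mathrm{OPT}_{\rm acc}+cH/s_0+3H\,\mathbb E[\omega\mathbf 1_{\omega>1}].$$
By the reflection principle, the last expectation is $O(c)$ when $s_0$ is a small multiple of $1/(R_0^2\ln(1/c))$. Since $W\le R_0\sqrt{2\ln Y}$, Theorem 3.1 completes the proof. ∎

## 5 Conclusion

Most of the information needed to time a refresh is already in the cached model. Under steady Gaussian drift, even knowledge of the future is worth only a constant factor, apart from the horizon term. With isotropic updates of arbitrary size, one common scalar is within $\Theta(\Lambda^2/\log\Lambda)$ of full observation, and this order is optimal.

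The universal constants in our proofs are very large, and we have not studied the cost of estimating $g$. Other open directions include updates with persistent directions, general nonlinear utilities, and a clairvoyant benchmark for arbitrary update sizes.
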